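# Optimal Zero-Shot Coordination Is Learnable Without Knowing the Symmetries of the Dec-POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that independently trained agents can learn an optimal symmetry-equivariant policy from polynomially many samples, without being told the symmetries. The learners may use different labels, data, random seeds and optimizers. They share only the algorithm and one tie-breaking hyperparameter. In every Dec-POMDP, their cross-play return is within $\varepsilon$ of the best that any method can guarantee from $\delta$-accurate estimates. If no other relabeling is within $\delta$ of being a symmetry, this is the optimal other-play return. The numbers of simulator samples and optimizer calls are polynomial in the description length of a policy, with no dependence on the number of states or histories. For tabular Dec-POMDPs learned from ordinary episodes, one algorithm matches every competitor with polynomial overhead, even a competitor designed for the particular Dec-POMDP. We also show that the sample complexity of cross-play is quadratic in the description length, while that of self-play is linear, and that the hyperparameter cannot be removed.

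## 1 Introduction

Zero-shot coordination (ZSC) asks for a learning algorithm whose independent runs produce agents that work well together [2, 3]. Self-play (SP) often fails at this, because different runs choose different conventions and then do badly in cross-play (XP). Other-play (OP) with tie-breaking is optimal, but it takes the symmetries of the environment as input [2, 3]. Existing methods for learning the symmetries come without guarantees [4].

Forkel et al. [1] showed that compatibility does not require knowing the symmetries. With enough entropy regularization, the tabular policy gradient flow has a single limit, and this limit is symmetry-equivariant. They also showed that the limit need not be optimal among equivariant policies. The loss can in fact be almost total. Consider the one-round game with common payoff

$$
\begin{bmatrix}1&1&0&0&0\\1&1&0&0&0\\0&0&1&1&0\\0&0&0&1&1\\0&0&1&0&1\end{bmatrix},
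$$

and its $d\times d$ version, in which the lower block is a longer cycle. All rows and columns have sum $2$, so the uniform policy is stationary for every entropy coefficient. It is therefore the limit above the entropy threshold, and its return is $2/d$ before and after greedification. Yet no symmetry moves the upper block. Playing uniformly in that block is equivariant and has return $1$.

This leaves the question of whether independent learners can reach the same *optimal* equivariant policy from samples alone. We show that they can.

**Our algorithmic contribution:** We reduce ZSC with unknown symmetries to polynomially many optimization problems of the kind that SP solves (Theorem 3.1). The guarantee holds in every Dec-POMDP, for every finite policy class closed under relabeling. It needs no gap between symmetries and near-symmetries, and no uniqueness of the optimum. A variant has the optimal dependence on the size of the policy class (Theorem 3.2). In the tabular episodic setting, one algorithm matches, on every instance, the best team that uses $N$ episodes, and itself uses polynomially many (Theorem 3.3). To our knowledge these are the first finite-sample optimality guarantees for ZSC with unknown symmetries.

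**Our lower bounds:** No algorithm can exceed our benchmark at the same resolution. XP needs quadratically more samples than SP. Without a shared hyperparameter, every algorithm with a finite sample budget has XP at most $1/d$ in some $d\times d$ game with optimal return $1$ (Theorem 4.1).

## 2 Background

**Dec-POMDPs and relabelings:** We use the finite Dec-POMDPs of [1], with all actions legal in all states. A Dec-POMDP $M$ has $n$ agents, states $\mathcal S$, local actions $\mathcal A^i$, joint actions $\mathcal A$, local observations $\mathcal O^i$ and horizon $T$. Observations are functions of the state, and rewards are functions of the transition. The return of every episode lies in $[0,1]$. We write $J_M(\pi)$ for the expected return of the joint policy $\pi=(\pi^1,\dots,\pi^n)$.

A relabeling $g$ is a tuple of bijections of $\mathcal S$, the $\mathcal A^i$ and the $\mathcal O^i$. It acts on Dec-POMDPs and on policies, with $J_{gM}(g\pi)=J_M(\pi)$. We fix a group $G$ of relabelings, given as a permutation group on $m\ge1$ symbols, so that $\log|G|\le m^2$. It describes which labels the learners may disagree on. In a tabular problem it can contain all relabelings. In a large problem it can contain all permutations of the input features and actions. The symmetry group $\Phi=\{g\in G:gM=M\}$ is unknown.

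**Zero-shot coordination:** We use the label-free formulation of [3], without permutations of the agents.

**Definition 2.1.** Learner $i$ trains on $h_iM$, for an unknown $h_i\in G$, and outputs a joint policy $\sigma_i$. The XP return is

$$
\mathrm{XP}=\mathbb E\,J_M\big((h_1^{-1}\sigma_1)^1,\dots,(h_n^{-1}\sigma_n)^n\big).
$$

The learners share the algorithm and a hyperparameter $\omega$. Their samples and their other randomness are private.

Our guarantees hold for all $h_1,\dots,h_n$ and every assignment of learners to agents. Competing algorithms are evaluated with independent uniform $h_i$.

**Policies and probes:** Let $\Pi=\Pi^1\times\dots\times\Pi^n$ be a finite policy class, with each $\Pi^i$ closed under $G$. An example is a class of recurrent networks with finite-precision weights and permutation layers at the input and output. The statistics available to a learner are called probes.

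**Definition 2.2.** A probe family is a set $\mathcal Q\supseteq\Pi$ on which $G$ acts, with elements encoded as distinct $p$-bit strings. It assigns to each $M$ a *profile* $x_M\in[0,1]^{\mathcal Q}$ such that

$$
x_M(\pi)=J_M(\pi)\quad(\pi\in\Pi),\qquad x_{gM}(gq)=x_M(q).
$$

Each $q$ has a complement $\bar q\in\mathcal Q$, with $x_M(\bar q)=1-x_M(q)$ for all $M$.

The smallest family consists of the returns and their complements. Then $p$ is the description length of a joint policy plus one. One may add other statistics, such as the probability of an event under a policy. We write $x=x_M$ and $(gx)(q)=x(g^{-1}q)$, and $\|\cdot\|$ denotes the maximum norm. An estimate $\hat x_i$ held by learner $i$ is *$\eta$-accurate* if $\|\hat x_i-h_ix\|\le\eta$.

**Other-play at finite resolution:** For a distribution $\mu$ on $G$, let

$$
J_\mu(\pi)=\mathbb E\,J_M(g_1\pi^1,\dots,g_n\pi^n),\qquad g_1,\dots,g_n\overset{\rm iid}{\sim}\mu .
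$$

The OP objective $J_{\rm OP}$ is the case where $\mu$ is uniform on $\Phi$. Finitely many samples cannot separate a symmetry from an arbitrarily good near-symmetry, so a finite-sample benchmark needs a resolution.

**Definition 2.3.** Let $\Phi_\delta=\{g\in G:\|gx-x\|\le\delta\}$. The robust OP value is

$$
W_\delta(M)=\max_{\rho}\ \min_{\phi_1,\dots,\phi_n\in\Phi_\delta}\ \mathbb E_{\pi\sim\rho}\,J_M(\phi_1\pi^1,\dots,\phi_n\pi^n),
$$

where $\rho$ ranges over distributions on $\Pi$.

If $\Phi_\delta=\Phi$, then $W_\delta(M)=\max_{\pi\in\Pi}J_{\rm OP}(\pi)$. For "$\le$", replace the minimum by the average. For "$\ge$", apply independent uniform symmetries to the components of an OP-optimal policy. In this case $W_\delta(M)$ is at least the return of every equivariant policy in $\Pi$.

**Two kinds of samples:** A *key* fixes the randomness of a simulator, so that the trajectory of any policy can be replayed on it [8]. When we count keys, each probe is the mean of a $[0,1]$-valued statistic of such a trajectory, and all keys are independent. An *episode* is one ordinary interaction, without replay. During an episode the learner controls all agents.

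## 3 Why optimal coordination can be learned without the symmetries

Suppose first that each learner knew its profile exactly. It could choose a uniformly random $g$ among those that minimize $(x(gq))_{q\in\mathcal Q}$ lexicographically. We call such a choice of labels a *frame*. The learners' frames would agree up to a symmetry, and they could run OP in these frames with a common tie-breaking rule. This procedure is not robust. It must decide exact equalities among as many as $2^p$ numbers in $[0,1]$.

We instead build a short list of probes, which the learners agree on without communicating. Frames are drawn by maximizing the total value of the listed probes, plus noise. Each new probe is chosen to separate a high-scoring frame from a typical one.

An *$\eta$-optimizer* is any procedure that returns a point whose objective value is within $\eta$ of the maximum. The hyperparameter is $\omega=(k,u_0,\dots,u_K)$. Its components are independent, with $k$ uniform on $\{0,\dots,K-1\}$ and each $u_j$ uniform on $[0,\lambda/p]^p$.

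**Algorithm 1** (one learner, with estimate $\hat x$ and parameters $\beta,\lambda,K,B$).

To *draw a frame* for a list $q_1,\dots,q_j$, sample a fresh private $z$ uniformly from $[0,1]^{m\times m}$ and maximize over $g\in G$

$$
\beta\sum_{l\le j}\hat x(gq_l)+\zeta(g),\qquad \zeta(g):=\sum_{a=1}^m z_{a,g(a)}. \tag{1}
$$

1. For $j=0,\dots,k-1$, draw frames $g_1,\dots,g_B$ for the current list. Maximize over $(g,q)\in G\times\mathcal Q$
$$
\sum_{l\le j}\hat x(gq_l)+\hat x(gq)-\frac1B\sum_{b=1}^B\hat x(g_bq)+\langle u_{j+1},q\rangle, \tag{2}
$$
and append the resulting $q$ to the list as $q_{j+1}$.
2. Draw $nB$ frames $g_{b,i}$ for the final list. Maximize over $\pi\in\Pi$
$$
\frac1B\sum_{b=1}^B\hat x(g_{b,1}\pi^1,\dots,g_{b,n}\pi^n)+\langle u_0,\pi\rangle. \tag{3}
$$
3. Draw one more frame $g$ and output $g\pi$.

For the smallest probe family, each objective is, up to a constant, a signed sum of empirical returns of relabeled policies plus a linear regularizer. A learner makes at most $(K+n)B+K$ optimizer calls. The next theorem is proved in Appendix A.

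**Theorem 3.1.** Let $\varepsilon,\delta\in(0,1)$. There are parameters $\beta,\lambda,K,B,\eta$, with $K$, $B$ and $1/\eta$ at most $\mathrm{poly}(n,m,p,1/\varepsilon,1/\delta)$, for which the following holds. For every Dec-POMDP $M$ and every $\omega$ there are a policy $\pi\in\Pi$, a distribution $\mu$ on $G$ and a number $\ell_M(\omega)\in[0,1]$, with $\mathbb E_\omega\,\ell_M(\omega)\le\varepsilon$, such that for all labelings, all $\eta$-accurate estimates and all $\eta$-optimizers:

- **(a) Agreement.** With probability at least $1-\ell_M(\omega)$, we have $h_i^{-1}\sigma_i=g_i\pi$ for all $i$, where $g_1,\dots,g_n$ are independent draws from $\mu$.
- **(b) Equivariance.** The distribution $\mu$ is invariant under left multiplication by $\Phi$. Hence the mixed policy $g\pi$, $g\sim\mu$, is symmetry-equivariant.
- **(c) Optimality.** $\mathrm{XP}\ge W_\delta(M)-\ell_M(\omega)$.

By Hoeffding's inequality, $O((p+\log(n/\varepsilon))/\eta^2)$ keys per learner make all estimates $\eta$-accurate with probability $1-\varepsilon$. The optimizers may differ between learners and may break ties adversarially. The theorem therefore covers XP between different implementations.

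**The optimal number of keys:** If computation is not restricted, a softmax over lists of probes gives a much sharper bound. It is proved in Appendix B, and Theorem 4.1(b) shows that its exponent of $p$ is optimal.

**Theorem 3.2.** There is an algorithm that uses

$$
\frac{(p+\log(1/\delta))^2}{\delta^2}\cdot\mathrm{poly}(n,m,1/\varepsilon)
$$

keys per learner and satisfies $\mathbb E_\omega\,\mathrm{XP}\ge W_\delta(M)-\varepsilon$ in every Dec-POMDP $M$.

**Competing with every algorithm:** When a model can be estimated, the policy class and the probes disappear from the benchmark. Let $\mathrm{XP}^*_N(M)$ be the supremum of the XP return over all teams that use at most $N$ episodes per learner. These teams may be designed for $M$, share unlimited randomness and output arbitrary history-dependent policies.

Let $D(M,M')$ be the largest total variation distance between the observed episodes of $M$ and $M'$, over all rules for controlling the agents. A class $\mathcal M$ has *dimension at most $H$* if, for every $r\in(0,1)$, it contains an $r$-net for $D$ of size at most $(2/r)^H$. The following is proved in Appendix C.

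**Theorem 3.3.** Let $\mathcal M$ be closed under $G$ and have dimension at most $H$. Let $N\ge1$ and $\varepsilon\in(0,1)$. There are $L,1/\eta'\le\mathrm{poly}(n,m,H,N,1/\varepsilon)$ and an algorithm with hyperparameter $\omega\in\{1,\dots,L\}$ with the following property. If each learner has a model within $D$-distance $\eta'$ of $h_iM$, then for every $M\in\mathcal M$,

$$
\mathrm{XP}\ge \mathrm{XP}^*_N(M)-\varepsilon
$$

for all but an $\varepsilon$-fraction of the values of $\omega$.

In particular, let $\mathcal M$ consist of all Dec-POMDPs on given spaces with $b$-bit rewards in $[0,1/T]$, and let states be visible during training. Then the same guarantee is achieved with $\mathrm{poly}(n,m,|\mathcal S|,|\mathcal A|,\sum_i|\mathcal O^i|,T,b,N,1/\varepsilon)$ episodes per learner.

Suppose that $D(gM,M)\ge\Delta$ for all $g\notin\Phi$. A team designed for $M$ can then identify $h_i\Phi$ from models of accuracy $\Delta/3$ and play an OP-optimal policy. So the tabular algorithm gets within $\varepsilon$ of the best of all equivariant policies, with a number of episodes polynomial in the size of $M$, $1/\Delta$ and $1/\varepsilon$.

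**An illustrative toy example:** It is not enough to learn the near-symmetries and run OP with the group they generate. Let two agents each choose one of many equally spaced angles. The reward is $(1+\cos a^1)/2$ if the angles are within $0.1$ of each other, and $0$ otherwise. Let $G$ be the common rotations, use the smallest probe family, and let $\delta=0.01$.

Then $\Phi_\delta$ consists of the rotations by at most about $0.02$, and these generate $G$. OP over $G$ has value below $0.02$. However, $W_\delta>0.99$, since both agents can aim at angle $0$. This is why Algorithm 1 learns a distribution over frames instead of a subgroup.

**Limitation: the guarantees are not yet practical:** The polynomials have high degree, and the optimizers are global. Some such oracle is needed, because for trivial $G$ the benchmark is the SP optimum, which is NP-hard to compute even in one-round games [24]. We make no claim that gradient ascent solves (1)–(3). Theorems 3.2 and 3.3 bound samples and not computation.

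## 4 Lower Bounds

The next theorem, proved in Appendix D, shows that the benchmark, the quadratic cost and the hyperparameter are all unavoidable. In parts (b) and (c) the group $G$ is trivial, so the learners even share their labels.

**Theorem 4.1.**

- **(a) The benchmark.** Fix $M$ and any team that maps estimated profiles to policies in $\Pi$. The team may be designed for $M$ and share randomness. There are $\delta$-accurate estimates under which $\mathrm{XP}\le W_\delta(M)$.
- **(b) The quadratic cost.** For all large $d$ there is a family of two-agent Dec-POMDPs with binary actions, $O(d^2)$ states and $p=2d+1$, with the following property. Every team with at most $10^{-4}d^2$ keys per learner, and any shared randomness, has expected XP at most $\max_\pi J_M(\pi)-1/10$ on some member $M$.
- **(c) The hyperparameter.** Consider any two-agent algorithm with a fixed finite budget of episodes or keys, whose hyperparameter takes $L$ values. For every $d$ there is a one-round $d\times d$ game with optimal return $1$ in which $\mathrm{XP}\le L/d$ for all $L$ values.

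For comparison with (b), maximizing the empirical return on $O(p/\varepsilon^2)$ keys gives an $\varepsilon$-optimal SP policy.

Treutlein et al. [3] also use a shared random tie-breaker. They regard this as contrary to the aims of ZSC and propose forbidding shared seeds and parameters. Part (c), with $L=1$, shows that such a formulation admits no uniform finite-sample guarantee of near-optimality. Symmetry is not the cause, since by continuity the failure persists in nearby games with no nontrivial symmetry.

## 5 Related Work

OP is due to [2]. Its optimality with tie-breaking, given the exact Dec-POMDP and its symmetries, is proved in [3], which is the closest earlier result. In [4], approximate symmetries are learned by gradient methods. Off-belief learning [5] and high entropy regularization [1] obtain compatibility without the symmetries, but do not in general reach the optimal OP return. Recent work studies OP across implementations [6] and adds joint attention to it [7].

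Agreement between runs that share randomness but not data is the subject of replicable learning [9], including replicable reinforcement learning [11, 12]. There the labels are shared. For tabular models one could also combine replicable model estimation with [3], but that route is not available in the model-free setting of Theorems 3.1 and 3.2. Selection by a softmax with correlated sampling, and a quadratic cost of replicability up to logarithms, appear in [10]. Theorems 3.2 and 4.1(b) adapt these ideas to XP. Theorem 4.1(c) follows the topological approach of [13, 14].

Distributions over group elements are used to build equivariant networks in [15, 16], and we take the word "frame" from that literature. Lemma A.1 is a form of the isolation lemma [19], and Lemma A.2 is the smoothing argument behind follow-the-perturbed-leader [20]. The choice of probes resembles sequential maximum-entropy fitting [25]. Lemma A.3 adapts the entropy method for harmonic functions on groups [17, 18]. Appendix C uses Newman's sampling argument [21] and the exploration scheme of [22].

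## 6 Conclusion

The gap between compatible and optimal policies left by entropy regularization can be closed without knowing the symmetries. A short list of probes fixes the labels as far as the data allow, and OP over the remaining uncertainty is optimal. The price relative to SP is a quadratic number of samples and one shared hyperparameter, and both are necessary. It remains open whether gradient methods can solve problems (1)–(3) well enough in environments such as Hanabi and Yokai.

## A Proof of Theorem 3.1

The proof uses three lemmas. The *margin* of a function on a finite set is its maximum minus its largest value at any other point. It is infinite if the set has one element.

**Lemma A.1.** Let $C\subseteq\{0,1\}^d$ be nonempty, let $v:C\to\mathbb R$, and let $u$ be uniform on $[0,w]^d$. The margin of $c\mapsto v(c)+\langle u,c\rangle$ is at most $t$ with probability at most $2dt/w$.

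*Proof.* The two best points differ in some coordinate $j$. If the margin is at most $t$, the maxima over $\{c_j=1\}$ and $\{c_j=0\}$ therefore differ by at most $t$. Given the other coordinates of $u$, this difference is $u_j$ plus a constant. It lies in $[-t,t]$ with probability at most $2t/w$. Sum over $j$. ∎

For $f:G\to\mathbb R$, let $\mu_f$ be the law of the maximizer of $f+\zeta$, and let $\Psi(f)=\mathbb E\max_g(f(g)+\zeta(g))$. Since $0\le\zeta\le m$,

$$
0\le\Psi(f)-\max f\le m. \tag{4}
$$

**Lemma A.2.** Let $e:G\to\mathbb R$ take values in an interval of length $t$. The maximizers of $f+\zeta$ and $f+e+\zeta$ differ with probability at most $2m^2t$, and

$$
\Psi(f+e)\le\Psi(f)+\mathbb E_{\mu_f}e+2m^2t^2 .
$$

*Proof.* Call the two maximizers $g$ and $g'$. They can differ only if the margin of $f+\zeta$ is at most $t$. Apply Lemma A.1 to the permutation matrices of $G$. For the second claim, take expectations in

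$$
\max(f+e+\zeta)-\max(f+\zeta)\le e(g')\le e(g)+t\,\mathbf 1\{g\ne g'\}.\qquad ∎
$$

The third lemma is the main step. If a random relabeling nearly preserves $x$ on average, then a typical draw nearly preserves all coordinates of $x$ at once. The number of coordinates does not enter the bound.

**Lemma A.3.** Let $x\in[0,1]^{\mathcal Q}$, let $\gamma$ be a random element of $G$, and put $e=\|\mathbb E\,\gamma x-x\|$. For every integer $r\ge1$,

$$
\mathbb E\|\gamma x-x\|\le 2re+\sqrt{\frac{\log|G|}{2r}} .
$$

*Proof.* Let $X_j$ be the product of $j$ independent copies of $\gamma$, also independent of $\gamma$. Let $\nu_j$ be its law and $x_j=\mathbb E\,X_jx$. The group acts by linear isometries, so

$$
\|x_{j+1}-x_j\|=\|\mathbb E\,X_j(x_1-x)\|\le e .
$$

Hence $\|x_j-x\|\le je$.

We have $\mathrm{Ent}(\nu_0)=0$ and $\mathrm{Ent}(\nu_r)\le\log|G|$. So for some $j<r$,

$$
\mathbb E_\gamma\,\mathrm{KL}(\gamma\nu_j\,\|\,\nu_{j+1})=\mathrm{Ent}(\nu_{j+1})-\mathrm{Ent}(\nu_j)\le\frac{\log|G|}{r}.
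$$

The equality holds because $\nu_{j+1}$ is the average of the translates $\gamma\nu_j$, and each translate has the entropy of $\nu_j$.

The vectors $\gamma x_j$ and $x_{j+1}$ are the means of $gx$ under $g\sim\gamma\nu_j$ and $g\sim\nu_{j+1}$. Every coordinate of $gx$ lies in $[0,1]$, so $\|\gamma x_j-x_{j+1}\|\le\mathrm{TV}(\gamma\nu_j,\nu_{j+1})$. Pinsker's and Jensen's inequalities give

$$
\mathbb E\|\gamma x_j-x_{j+1}\|\le\sqrt{\log|G|/(2r)} .
$$

Finally, $\|\gamma x-x\|\le je+\|\gamma x_j-x_{j+1}\|+(j+1)e$. ∎

*Proof of Theorem 3.1.* Choose

$$
r=\Big\lceil 8\Big(\frac{nm}{\varepsilon\delta}\Big)^2\Big\rceil,\qquad
\lambda=\frac{\varepsilon\delta}{24nr},\qquad
\beta=\frac{\lambda}{2m^2},\qquad
K=\Big\lceil\frac m{\beta\lambda}\Big\rceil,
$$

$$
t=\frac{\varepsilon\lambda}{16Kp^2},\qquad
B=\Big\lceil\frac8{t^2}\log\frac{2^{p+5}nK}{\varepsilon}\Big\rceil,\qquad
\eta=\frac{\varepsilon}{96\,nm^2K(K+n)B}.
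$$

These satisfy the stated polynomial bounds. Note that $\beta\le1$ and $K\eta\le t/96$.

**Step 1: removing the labels.** Consider a learner with labeling $h$. Write each of its frames as $hg$, and replace its estimate $\hat x$ by $h^{-1}\hat x$. Objectives (1)–(3) keep their form, with $z_{a,b}$ replaced by $z_{a,h(b)}$. This matrix has the same law as $z$. The strings $q$ and $\pi$ are unchanged, and the translated output is $g\pi$. We may therefore assume that every $h_i$ is the identity.

**Step 2: the ideal run.** We define a run that depends only on $x$ and $\omega$. Given $q_1,\dots,q_j$, put

$$
f_j(g)=\sum_{l\le j}x(gq_l),\qquad \mu_j=\mu_{\beta f_j},\qquad y_j=\mathbb E_{g\sim\mu_j}\,g^{-1}x,
$$

$$
v_j(q)=\max_g\,[f_j(g)+x(gq)]-y_j(q).
$$

For $j=0,\dots,K-1$, let $q_{j+1}$ maximize $v_j(q)+\langle u_{j+1},q\rangle$. Set $\mu=\mu_k$, and let $\pi$ maximize $J_\mu(\pi)+\langle u_0,\pi\rangle$.

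For $\phi\in\Phi$ we have $f_j(\phi g)=f_j(g)$, and $\zeta(\phi\,\cdot)$ has the law of $\zeta$. This proves (b).

**Step 3: the best frame is close to the average frame.** Let $g_j^*$ be the first maximizer of $f_j$ in a fixed order, and put $e_j=\|(g_j^*)^{-1}x-y_j\|$. Since probes have complements, some $q$ satisfies $x(g_j^*q)-y_j(q)=e_j$. Thus $\max v_j\ge\max f_j+e_j$. The regularizer lies in $[0,\lambda]$, so

$$
\max f_{j+1}-y_j(q_{j+1})=v_j(q_{j+1})\ge\max f_j+e_j-\lambda .
$$

Lemma A.2 gives

$$
\Psi(\beta f_{j+1})\le\Psi(\beta f_j)+\beta y_j(q_{j+1})+2m^2\beta^2 .
$$

Hence the potential $P_j=\Psi(\beta f_j)-\beta\max f_j$ satisfies $P_{j+1}\le P_j-\beta(e_j-2\lambda)$. By (4), $P_0\le m$ and $P_K\ge0$. Therefore

$$
\frac1K\sum_{j<K}e_j\le2\lambda+\frac m{\beta K}\le3\lambda .
$$

Since $k$ is uniform and independent of the $u_j$, we obtain $\mathbb E_\omega e_k\le3\lambda$.

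**Step 4: the ideal policy is near-optimal.** Write $g^*=g_k^*$. For $g\sim\mu$ put $\phi=g(g^*)^{-1}$. Then

$$
\|\mathbb E\,\phi^{-1}x-x\|=\|g^*y_k-x\|=e_k,\qquad\|\phi x-x\|=\|\phi^{-1}x-x\| .
$$

Lemma A.3 with $\gamma=\phi^{-1}$, followed by Markov's inequality, gives

$$
\kappa:=\mathbb P(\phi\notin\Phi_\delta\mid\omega)\le\frac1\delta\Big(2re_k+\frac m{\sqrt{2r}}\Big).
$$

By Step 3 and the choice of $r$ and $\lambda$, we have $\mathbb E_\omega[n\kappa]\le\varepsilon/2$.

Let $\rho$ attain $W_\delta(M)$. For $\pi'\in\Pi$, the policy $(g^*)^{-1}\pi'$ lies in $\Pi$. Playing it in frames $g_1,\dots,g_n$ amounts to playing $(\phi_1\pi'^1,\dots,\phi_n\pi'^n)$. All $\phi_i$ lie in $\Phi_\delta$ with probability at least $1-n\kappa$. Hence

$$
\max_\Pi J_\mu\ \ge\ \mathbb E_{\pi'\sim\rho}\,J_\mu\big((g^*)^{-1}\pi'\big)\ \ge\ W_\delta(M)-n\kappa .
$$

With $\ell_1=n\kappa+\lambda$, it follows that

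$$
J_\mu(\pi)\ge W_\delta(M)-\ell_1,\qquad\mathbb E_\omega\ell_1\le3\varepsilon/4. \tag{5}
$$

**Step 5: every learner follows the ideal run.** For each private matrix $z$ drawn at stage $j$, define the *ideal frame* as the maximizer of $\beta f_j+\zeta$. Given $\omega$, the ideal frames are independent, and those of stage $j$ have law $\mu_j$. Consider three events.

- One of the ideal objectives defining $q_1,\dots,q_{K-1},\pi$ has margin at most $t$. Each regularizer is independent of the rest of its objective. By Lemma A.1, the probability is at most $2Kp^2t/\lambda=\varepsilon/8$.
- For some learner, stage and argument $q$ or $\pi$, the average over $b$ in (2) or (3), computed with $x$ and the ideal frames, differs from its conditional mean by more than $t/4$. By Hoeffding's inequality, the probability is at most $nK2^{p+1}e^{-Bt^2/8}\le\varepsilon/16$.
- The objective of some ideal frame has margin at most $3K\eta$. There are at most $n(K+n)B$ frames. By Lemma A.1, the probability is at most $n(K+n)B\cdot6m^2K\eta=\varepsilon/16$.

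Let $\ell_2(\omega)$ be the probability of their union given $\omega$. Then $\mathbb E_\omega\ell_2\le\varepsilon/4$. None of the events involves the estimates or the optimizers.

Suppose that none occurs, and that a learner's list so far is the ideal one. Objective (1) differs from its ideal version by at most $K\eta$. The returned frame is thus within $2K\eta+\eta\le3K\eta$ of the ideal maximum, so it is the ideal frame.

Objective (2) then differs from $f_j(g)+x(gq)-y_j(q)+\langle u_{j+1},q\rangle$ by at most $(K+1)\eta+t/4$. The returned probe is thus within $2(K+1)\eta+t/2+\eta<t$ of the ideal maximum, so it is $q_{j+1}$. By induction the final list is the ideal one. The same estimate applied to (3) shows that the learner selects $\pi$, and its last frame is again ideal.

Put $\ell_M=\min(1,\ell_1+\ell_2)$. This proves (a). Since returns lie in $[0,1]$, we have $\mathrm{XP}\ge J_\mu(\pi)-\ell_2$, and (5) gives (c). ∎

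## B Proof of Theorem 3.2

We prove a loss of $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

**Rescaling the probes.** For $q\in\mathcal Q$ and $l=0,\dots,\lceil2/\delta\rceil$, add a probe $(q,l)$ whose value is $2x(q)/\delta-l$ clipped to $[0,1]$. Let $g(q,l)=(gq,l)$, and add complements. The enlarged family needs $p'=O(p+\log(1/\delta))$ bits.

If two values of $x$ differ by more than $\delta$, then for some $l$ their clipped values differ by $1$. So the set $\Phi_{1/2}$ of the enlarged family is contained in $\Phi_\delta$, and its robust OP value at resolution $1/2$ is at least $W_\delta(M)$.

Take $\beta$ and $K$ from Appendix A at resolution $1/2$. They depend only on $n,m,\varepsilon$. Let $\mathcal C$ be the set of tuples $c=(q_1,\dots,q_k,\pi)$ with $k<K$, probes $q_l$ in the enlarged family, and $\pi\in\Pi$. Then $\log|\mathcal C|=O(Kp')$. Let $v(c)=J_\mu(\pi)$, where $\mu$ is the law of the ideal frame for the list in $c$. By (5), $\max v\ge W_\delta(M)-\varepsilon$. By Step 1 of Appendix A, $v$ does not depend on the labels, and we may again take every $h_i$ to be the identity.

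**The algorithm.** Let $\Lambda=(1+\log|\mathcal C|)/\varepsilon$. The hyperparameter consists of independent standard exponential variables $E_c$, $c\in\mathcal C$. Each learner computes $\hat v$ from its empirical profile and selects the minimizer of $E_ce^{-\Lambda\hat v(c)}$. It draws a frame $g$ for the selected list and outputs $g\pi$.

The ideal selection $c^*$, made with $v$, has law $w_c\propto e^{\Lambda v(c)}$. Hence

$$
\mathbb E\,v(c^*)\ge\max v-\frac{\log|\mathcal C|}\Lambda\ge W_\delta(M)-2\varepsilon .
$$

**The error at a fixed tuple.** The value $v(c)$ depends on at most $R=K|G|+|G|^n$ original probes. Let $e(c)$ be a learner's largest estimation error among them. By Lemma A.2, its frame for $c$ differs from the ideal frame with probability at most $8m^2Ke(c)/\delta$. Therefore

$$
|\hat v(c)-v(c)|\le Ae(c),\qquad A=9nm^2K/\delta .
$$

With $N$ keys, Hoeffding's lemma gives $\mathbb E\exp(se(c))\le2R\exp(s^2/(8N))$ for $s>0$. Put $\varepsilon'=\varepsilon/n$ and $\tau=\log(2R)/\varepsilon'\ge1$. If $N\ge\tau(\Lambda A)^2/\varepsilon'$, Jensen's inequality gives

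$$
\mathbb E\exp(\Lambda Ae(c))\le\big(\mathbb E\exp(\tau\Lambda Ae(c))\big)^{1/\tau}\le\exp(2\varepsilon'). \tag{6}
$$

This value of $N$ has the size claimed in the theorem.

**Agreement.** Put $w'_c=w_c\exp(\Lambda(\hat v(c)-v(c)))$. Given the keys, the ideal selection and the learner's selection both equal $c$ with probability

$$
\Big(\sum_{c'}\max\Big(\frac{w_{c'}}{w_c},\frac{w'_{c'}}{w'_c}\Big)\Big)^{-1}\ge\frac{\min(w_c,w'_c)}{\sum_{c'}\max(w_{c'},w'_{c'})}.
$$

The last denominator is at least $1$. Summing over $c$, the selections differ with probability at most $\sum_c|w_c-w'_c|$. By (6), the expectation of this sum is at most $\exp(2\varepsilon')-1=O(\varepsilon/n)$.

Since $c^*$ is independent of the keys, (6) also shows that the learner's frame for $c^*$ differs from the ideal frame with probability $O(\varepsilon/n)$. A union bound over learners gives $\mathbb E_\omega\mathrm{XP}\ge\mathbb E\,v(c^*)-O(\varepsilon)$. ∎

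## C Proof of Theorem 3.3

The distance $D$ is $G$-invariant. Rewards are observed, so $|J_M(\pi)-J_{M'}(\pi)|\le D(M,M')$. By coupling episode by episode, the records of $N$ adaptive episodes in $M$ and $M'$ are within $ND(M,M')$ in total variation. Consequently

$$
|\mathrm{XP}^*_N(M)-\mathrm{XP}^*_N(M')|\le(nN+1)D(M,M'). \tag{7}
$$

Put $\xi=\varepsilon^2/24$ and $\delta=\xi/(nN)$. Let $\mathcal N\subseteq\mathcal M$ be a $\delta$-net of size at most $(2/\delta)^H$.

**A small policy class.** For each $M'\in\mathcal N$, choose an $N$-episode team with XP at least $\mathrm{XP}^*_N(M')-\xi$. Let $\rho$ be the law of the joint policy that its learners play together, in the labels of $M'$.

Now run learner $i$ on $h_i\phi_iM'$ instead of $h_iM'$, still translating its output by $h_i^{-1}$. Since $h_i\phi_i$ is uniform, the policy played has the law of $(\phi_1\pi^1,\dots,\phi_n\pi^n)$ with $\pi\sim\rho$. Comparing the two experiments gives, for all $\phi_1,\dots,\phi_n\in G$,

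$$
\mathbb E_{\pi\sim\rho}J_{M'}(\phi_1\pi^1,\dots,\phi_n\pi^n)\ge\mathrm{XP}^*_N(M')-\xi-N\sum_iD(\phi_iM',M'). \tag{8}
$$

By Hoeffding's inequality and a union bound over $G^n$, there are $\lceil(nm^2+1)/\xi^2\rceil$ policies whose uniform distribution satisfies (8) with a further loss of $\xi$. Let $\Pi^i$ consist of all relabelings of the $i$-th components of these policies, over all $M'\in\mathcal N$.

**A small probe family.** For each $M'\in\mathcal N$ and $g\in G$, choose a control rule and an event that attain $D(gM',M')$. Use the probability of that event under that rule as a probe. Add the returns of $\Pi$, and close the family under $G$ and complements. Then $p\le\mathrm{poly}(n,m,H,\log(N/\xi))$. We always have $\|x_M-x_{\tilde M}\|\le D(M,\tilde M)$, with equality for the pairs $(gM',M')$.

Let $M\in\mathcal M$, and choose $M'\in\mathcal N$ within $\delta$ of it. Every $\phi$ with $\|\phi x_M-x_M\|\le\delta$ satisfies

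$$
D(\phi M',M')=\|\phi x_{M'}-x_{M'}\|\le3\delta .
$$

So (8) and (7) give

$$
W_\delta(M)\ge\mathrm{XP}^*_N(M')-2\xi-3nN\delta-\delta\ge\mathrm{XP}^*_N(M)-8\xi. \tag{9}
$$

**A short list of hyperparameters.** Take $\eta\le\delta$ from Theorem 3.1 with parameters $(\xi,\delta)$. Put $\eta'=\eta/2$, and let $\mathcal N'\subseteq\mathcal M$ be an $\eta'$-net of size at most $(2/\eta')^H$. Draw $L=\lceil(1+\log|\mathcal N'|)/\xi^2\rceil$ independent values of $\omega$. By Hoeffding's inequality, with positive probability the average of $\ell_{M''}$ over these values is at most $2\xi$ for every $M''\in\mathcal N'$. Fix such a list. Each learner runs Algorithm 1 on the profile of its estimated model.

Given $M\in\mathcal M$, choose $M''\in\mathcal N'$ within $\eta'$ of it. The learners' profiles are $\eta$-accurate for $M''$. By Theorem 3.1(c), (9) and (7), their XP return in $M$ satisfies

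$$
\mathrm{XP}\ge W_\delta(M'')-\ell_{M''}(\omega)-\eta'\ge\mathrm{XP}^*_N(M)-11\xi-\ell_{M''}(\omega).
$$

If each model is allowed to be inaccurate with probability $\xi/n$, we lose a further $\xi$. We have $12\xi\le\varepsilon/2$. By Markov's inequality, $\ell_{M''}(\omega)\le\varepsilon/2$ for all but a fraction $4\xi/\varepsilon\le\varepsilon$ of the list. This proves the first claim.

**The tabular case.** Round all transition and initial probabilities to a grid of mesh at most $r/((T+1)|\mathcal S|)$, and enumerate the reward and observation functions. This gives an $r$-net, so $H$ is polynomial in the stated quantities. It remains to estimate a model, which we do as in [22].

Call the initial draw and each state-action pair a *source*. A source is *known* once it has been used $U$ times. For a polynomial $U$, with probability at least $1-\xi/(2n)$, the empirical law of the first $U$ outcomes of every source is within $\eta'/(8(T+1))$ of the truth in total variation. The estimated model uses these laws at known sources, together with the observed rewards and observations. It is arbitrary elsewhere.

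While some control rule uses an unknown source with probability above $\eta'/2$ in the estimated model, run that rule for one episode. As long as the known sources are accurate, a real and an estimated episode can be coupled to agree until the first use of an unknown source, except with probability $\eta'/8$. Each such episode therefore uses an unknown source with conditional probability at least $\eta'/4$.

Unknown sources can be used at most $U(|\mathcal S||\mathcal A|+1)$ times in total. So, outside a further event of probability $\xi/(2n)$, the loop ends within a polynomial number of episodes, and we cut it off there. When it ends, the same coupling bounds the $D$-error by $\eta'/2+\eta'/8<\eta'$. ∎

## D Proof of Theorem 4.1

**(a)** By the minimax theorem there is a distribution $\nu$ on $\Phi_\delta^n$ such that

$$
\mathbb E_\nu\, J_M(\phi_1\pi^1,\dots,\phi_n\pi^n)\le W_\delta(M)\qquad\text{for all }\pi\in\Pi .
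$$

Draw $(\phi_i)\sim\nu$ and give learner $i$ the $\delta$-accurate estimate $h_i\phi_ix$. The elements $h'_i=h_i\phi_i$ are independent and uniform, and they are jointly independent of $(\phi_i)$. Hence the policy with components $\pi^i=((h_i')^{-1}\sigma_i)^i$ lies in $\Pi$ and is independent of $(\phi_i)$. The policy actually played is $(\phi_1\pi^1,\dots,\phi_n\pi^n)$, so $\mathrm{XP}\le W_\delta(M)$.

**(b)** For $\theta\in\mathbb R^d$, the hidden initial state is $(j,X)$. Here $j$ is uniform on $\{1,\dots,d\}$ and $X=\mathrm{sign}(\theta_j+Z)$, with $Z$ standard normal. In each of $d$ rounds both agents choose a sign, observing only the time. The final reward is $1$ if their sequences $a,a'\in\{\pm1\}^d$ are equal and $a_j=X$. Otherwise it is $0$.

The state needs only $j$, $X$, the time and one flag. A key is an initial state. Every local policy is equivalent to a mixture of sequences, so we may assume that learners output sequences. With $y_j=\mathbb E_Z\,\mathrm{sign}(\theta_j+Z)$,

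$$
J(a,a')=\mathbf 1\{a=a'\}\,\frac{1+\langle a,y\rangle/d}{2}.
$$

Draw $\theta$ from the standard Gaussian distribution. Then the $y_j$ are independent and uniform on $[-1,1]$, so $\mathbb E_\theta\max J=3/4$. It suffices to show $\mathbb E_\theta\mathrm{XP}\le0.6$ for each value of the shared randomness.

Let $c=10^{-4}$ and $s=\lceil2cd\rceil$. Except with probability $2de^{-cd/3}$, neither learner sees any index more than $s$ times. Up to an error $o(1)$, each learner can thus be simulated from $s$ independent observations $\theta_j+Z$ of every coordinate. Their normalized means form a sufficient statistic $Y$. This is a standard Gaussian vector whose coordinates have correlation $\varrho$ with those of $\theta$, where $\varrho^2=s/(s+1)$.

Let $F_a(Y)$ be the probability that the first learner outputs $a$. Put $f_a(\theta)=\mathbb E[F_a(Y)\mid\theta]$ and $w_a=\mathbb EF_a$. Gaussian hypercontractivity [23] states that $\|\mathbb E[F(Y)\mid\theta]\|_2\le\|F(Y)\|_{1+\varrho^2}$. Since $0\le F_a\le1$, it gives

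$$
\mathbb Ef_a^2\le w_a^{2/(1+\varrho^2)}=w_a^{1+1/(2s+1)} .
$$

The event $S_a=\{\langle a,y\rangle>d/8\}$ has probability at most $e^{-d/128}$, by Hoeffding's inequality. At most $e^{d/256}$ sequences have $w_a\ge e^{-d/256}$. Treating these and the other sequences separately,

$$
\sum_a\mathbb E[f_a^2\mathbf 1_{S_a}]\le e^{-d/256}+\exp\Big(-\frac d{256(2s+1)}\Big)\le10^{-4}+o(1).
$$

The same bound holds for the functions $f'_a$ of the second learner. Given $\theta$, the two outputs are independent. Using $f_af'_a\le(f_a^2+f_a'^2)/2$, we get for large $d$

$$
\mathbb E_\theta\mathrm{XP}\le\frac9{16}+\sum_a\mathbb E[f_af'_a\mathbf 1_{S_a}]+o(1)\le0.6 .
$$

**(c)** For $y\in[0,1]^d$, let both agents choose one of $d$ actions. If both choose $a$, the reward is Bernoulli with mean $y_a$. Otherwise it is $0$. A key fixes $d$ independent such rewards.

Let $P^{i,\omega}_a(y)$ be the probability that the agent of learner $i$ plays $a$. The sample budget is finite, so this is a polynomial in $y$. Put $u^\omega=(P^{1,\omega}+P^{2,\omega})/2$, and let $u$ be the average of $u^\omega$ over the $L$ values of $\omega$.

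For $z$ in the probability simplex, let $y(z)=z/\max_az_a$. Map $z$ to the set of distributions supported on $\arg\min_au_a(y(z))$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $z$.

The game $y=y(z)$ has optimal return $1$. Whenever $y_a>0$, the action $a$ minimizes $u_a$, so $u_a\le1/d$ and $u^\omega_a\le L/d$ for every $\omega$. Hence, for every $\omega$,

$$
\mathrm{XP}=\sum_ay_aP^{1,\omega}_aP^{2,\omega}_a\le\sum_{a:\,y_a>0}(u_a^\omega)^2\le\frac Ld .\qquad ∎
$$
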